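# The Approximation Threshold of Interacting Submodular Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotter et al. (2018) group a finite set into $m$ possibly overlapping blocks, which are scored individually and through their pairwise unions, intersections and symmetric differences. A submodular score of a symmetric difference is neither monotone nor submodular in the blocks, and their guarantee for it vanishes as the curvature approaches one. We ask how well the average-case objective can be approximated when every score is an arbitrary monotone submodular function. For coverings with no further constraints the threshold is exactly $3/4$: we give a polynomial time $(3/4-\epsilon)$-approximation, and show that $3/4+\epsilon$ requires exponentially many queries. With large budgets on the block sizes the threshold is $1-1/e$. With an arbitrary matroid on each block we obtain $0.432$. The algorithms combine a semidefinite relaxation with a new correlation gap inequality whose shape fits hyperplane rounding.

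## 1. Introduction

Submodular functions are a standard model of information in summarization, feature selection and data partitioning. In many of these tasks one needs several subsets, each informative and each different from the others.

Let $V$ be a set of size $n$. A function $f:2^V\to\mathbb R_+$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. We call $f$ a *score* if it is also monotone and $f(\emptyset)=0$. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$. The *curvature* of a score is $c=1-\min_v f(v\mid V\setminus v)/f(v)$. A *grouping* is a tuple $\pi=(A_1,\dots,A_m)$ of subsets of $V$, called *blocks*.

Cotter et al. (2018) reward diversity between blocks through terms that depend on $A_i\cup A_j$, $A_i\cap A_j$ and $A_i\triangle A_j$. Their union and intersection terms are submodular on an expanded ground set. The term $f(A_i\triangle A_j)$ in general is not, so they replace $f$ by a modular function and lose a factor $1-c$.

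This loss is greatest where a submodular score is most useful. Suppose two feature sets disagree on ten encodings of the same measurement. Cardinality counts ten differences, while a coverage function counts one. But a coverage function with even one duplicated element has $c=1$, and the guarantee is then zero.

We show that the loss can be avoided, and we find the best possible ratio. Section 2 reviews earlier work, and Section 3 sets up the relaxation. Section 4 gives the inequalities and rounding schemes. Section 5 contains the algorithm and the main theorems, and Section 6 discusses what remains open.

### 1.1. Contributions and Objectives

We maximize

$$
\Phi(\pi)=\sum_{i}f_i(A_i)+\sum_{i<j}\Big[f^{\cup}_{ij}(A_i\cup A_j)+f^{\triangle}_{ij}(A_i\triangle A_j)+f^{\cap}_{ij}\big(V\setminus(A_i\cap A_j)\big)\Big],\tag{1}
$$

where all the functions are scores, possibly different and possibly zero, given by value oracles. This is the non-robust objective of Cotter et al. with all three interactions present. A reward $g(V)-g(A_i\cap A_j)$ with $g$ monotone supermodular is the case $f^\cap_{ij}(S)=g(V)-g(V\setminus S)$.

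Our **first contribution** is the exact threshold $3/4$ for unconstrained groupings and coverings (Theorems 1 and 2). Eq. (1) contains Max-Cut already for $n=1$. It also has the same value oracle barrier of $3/4$ as two-player submodular welfare. One might expect the two losses to multiply, giving about $0.878\cdot0.75\approx0.66$. In fact the Max-Cut structure costs nothing extra.

Our **second contribution** is the threshold $1-1/e$ under large budgets on the block sizes (Theorem 3). This equals the threshold for a single block with no interactions.

Our **third contribution** is the ratio $(1-e^{-2})/2$ under arbitrary block matroids (Theorem 4), which improves on the known bound even when $c=0$.

| Constraints | Previously available | This paper | Upper bound |
|---|---|---|---|
| None, or covering | $1/2$ | $3/4-\epsilon$ | $3/4$ |
| Large block budgets | $0.401(1-c)$ | $1-1/e-\epsilon$ | $1-1/e$ |
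| Block matroids | $0.401(1-c)$ | $0.432$ | $1-1/e$ |

### 1.2. Applications

Both applications proposed by Cotter et al. fit Eq. (1).

**Ensembles of models:** Here $A_i$ is the feature set of the $i$th model, and features may be reused. The term $f^\triangle_{ij}$ measures the information in the features used by exactly one of two models. Our guarantees are unaffected by duplicated or highly correlated features.

**Multiple summaries:** Here $A_i$ is a summary of bounded length. Coverage and facility location scores typically have curvature one, and they can now be used for the differences between summaries.

## 2. Previous Work

Cotter et al. (2018) reduce Eq. (1) to non-monotone submodular maximization at the cost of a factor $1-c$. With current algorithms this gives $(1-c)/2$ without constraints (Buchbinder et al., 2015), and $0.401(1-c)$ under block matroids (Buchbinder & Feldman, 2024). No general-purpose solver can bring that reduction up to our Theorems 1 and 3. The general problem has a barrier of $1/2$ without constraints (Feige et al., 2011), and of $8/17$ under a cardinality constraint (Feldman & Kuhnle, 2026).

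Two simple baselines avoid curvature. Uniformly random blocks give $1/2$ without constraints. Under block matroids, maximizing unions and then discarding each chosen element with probability $1/2$ gives $(1-1/e)/2\approx0.316$.

Gillenwater et al. (2015) study $f(A\triangle B)$ as the *submodular Hamming metric*. For choosing one set against fixed sets, they obtain $1/4$ without constraints and $1/(2e)$ under a cardinality constraint, with upper bounds $3/4$ and $1-1/e$. Do et al. (2023) trade submodular quality against ordinary Hamming diversity. The ratio $3/4$ is optimal for two-player welfare and for submodular Max-SAT (Mirrokni et al., 2008; Azar et al., 2011; Buchbinder et al., 2015). For Max-Cut with a modular objective, Raghavendra & Tan (2012) and Makarychev et al. (2025) treat cardinality and matroid constraints. The constant $(1-e^{-2})/2$ also appears, by a different argument, for symmetric submodular functions (Feldman, 2017).

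We use several known tools. Hyperplane rounding is due to Goemans & Williamson (1995), and we add triangle inequalities as in Feige & Goemans (1995). Rounding that preserves marginals follows an idea of Raghavendra & Tan (2012). Rounding along a curve goes back to the Max-SAT algorithms of Goemans & Williamson (1994). Lemma 3 is the usual correlation gap argument (Calinescu et al., 2007). Its weights appear in non-oblivious local search (Filmus & Ward, 2014) and in boosted gradient ascent (Zhang et al., 2022), on which Algorithm 1 is modeled.

The main new ingredients are the inequality of Lemma 4 and the rounding guarantee of Lemma 6. To our knowledge, the threshold of Eq. (1) has not been studied before.

## 3. Approach

View a grouping as an $n\times m$ Boolean matrix whose row $v$ records the blocks containing $v$. Index the terms of Eq. (1) by $t\in\mathcal T$, so that

$$\Phi(\pi)=\sum_{t\in\mathcal T} f_t(D_t(\pi)).$$

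Whether $v\in D_t(\pi)$ depends only on row $v$. So if the rows are sampled independently, each $D_t$ has a product distribution, whatever correlations are used within a row.

Let $F(y)=\mathbb E f(R)$ be the multilinear extension of a score $f$, where $R$ contains each $v$ independently with probability $y_v$. Its partial derivatives satisfy $0\le\partial_vF\le f(v)$ and are non-increasing in every coordinate. Hence

$$
\langle y-a,\nabla F(y)\rangle\le F(y)-F(a)\le\langle y-a,\nabla F(a)\rangle\qquad\text{whenever } a\le y.\tag{2}
$$

### 3.1. Relaxing the Rows

Each row $v$ receives its own positive semidefinite matrix $Y$ with unit diagonal, indexed by $\{0,1,\dots,m\}$. An actual row corresponds to $Y=\sigma\sigma^\top$ for a sign vector with $\sigma_0=1$, where $\sigma_i=-1$ exactly when $v\in A_i$. We require

$$
\tfrac14\,(1+sY_{0i}+s'Y_{0j}+ss'Y_{ij})\ge0\qquad\text{for all } 1\le i<j\le m\text{ and } s,s'\in\{\pm1\}.
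$$

These four numbers form a distribution for $(\sigma_i,\sigma_j)$, which we call the *local law*. Let $x_{v,i}=(1-Y_{0i})/2$ be the local probability of $v\in A_i$, and let $z_{t,v}$ be the local probability of $v\in D_t$. Both are affine in $Y$.

### 3.2. Multiplicity and Block Constraints

A *multiplicity bound* allows $v$ in at most $k_v$ blocks, so that $k_v=1$ for all $v$ describes packings. For a row with such a bound, we require $Y$ to be an explicit convex combination of the matrices of the permitted rows. A *budget* $|A_i|\le\ell_i$ becomes $\sum_vx_{v,i}\le\ell_i$. A *block matroid* $\mathcal M_i$ becomes the requirement that $x_{\cdot,i}$ lie in its independence polytope.

In each case let $\mathcal Z$ be the convex set of attainable vectors $z=(z_{t,v})$. It contains $(\mathbf 1_{D_t(\pi)})_t$ for every feasible $\pi$. As is customary, we treat real arithmetic and convex programming as exact, since the errors from polynomial precision can be absorbed in $\epsilon$.

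## 4. Cross-block Interaction

One might hope to remove the factor $1-c$ by finding a better submodular surrogate on the expanded ground set. The next lemma rules this out. For $f(S)=\min\{|S|,1\}$ it forces a loss of a factor $n$.

**Lemma 1.** *Let $f$ be a score, and let $h$ be submodular on two disjoint copies of $V$, with $f(A\triangle B)/K\le h(A,B)\le f(A\triangle B)$ for all $A,B$. Then $Kf(V)\ge\sum_{v}f(v)$.*

*Proof.* In Appendix A. □

### 4.1. Affine Upper Bounds

We therefore work with the sets $D_t$ directly. For $a\le y$ in $[0,1]^V$, define an affine function of $d\in[0,1]^V$ by

$$
\Lambda_{a,y}(d)=F(y)-\sum_v(1-d_v)(y_v-a_v)\,\partial_vF(y)+\sum_vd_v(1-y_v)\,\partial_vF(a).
$$

This is a fractional relative of the modular upper bounds of Nemhauser et al. (1978).

**Lemma 2.** *For every $D\subseteq V$, we have $f(D)\le\Lambda_{a,y}(\mathbf 1_D)$.*

*Proof.* In Appendix A. □

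Call a curve $\rho:[0,1]\to[0,1]$ **$\alpha$-admissible** if, given $z\in[0,1]^V$, one can efficiently sample a pair $a\le y$ such that every score satisfies

$$\alpha\,\mathbb E\,\Lambda_{a,y}(z)\le F(\rho(z)).$$

Here $\rho$ is applied coordinatewise. By Lemma 2, admissibility implies the correlation gap inequality $F(\rho(z))\ge\alpha\,\mathbb Ef(D)$ for every random set $D$ with marginals $z$.

**Lemma 3.** *For $\theta>0$, the curve $1-e^{-\theta z}$ is $(1-e^{-\theta})$-admissible.*

*Proof.* In Appendix A. □

For $\alpha=3/4$ this gives the curve $1-4^{-z}$, which passes through $(1/2,1/2)$ with slope $\ln2$. The success probability of hyperplane rounding passes through the same point with the smaller slope $2/\pi$. So Lemma 3 with hyperplane rounding stops short of $3/4$, numerically at about $0.748$. To reach the threshold we need a flatter curve. Put

$$
\gamma=\frac{3(4-\ln3)}{16}=0.54401\ldots,\qquad
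\rho_*(z)=\begin{cases}\frac12+\frac\gamma2\arcsin(2z-1),&z\le\frac12,\\[2pt] \frac12+\gamma\,(z-\frac12),&z\ge\frac12.\end{cases}
$$

**Lemma 4.** *The curve $\rho_*$ is $3/4$-admissible.*

*Proof.* In Appendix A. □

The proof takes $a$ below $\rho_*(z)$ and $y$ above it. The negative term of $\Lambda$, which vanishes in the proof of Lemma 3, then pays for the excess of $F(y)$ over $F(\rho_*(z))$.

### 4.2. Rounding a Row

Each of the following schemes treats all terms at once.

**Lemma 5.** *Given the matrix of row $v$, one can efficiently sample a Boolean row with $\Pr[v\in D_t]\ge\rho_*(z_{t,v})$ for every $t$.*

*Proof.* In Appendix B. □

To respect budgets, we must also preserve the marginals.

**Lemma 6.** *Given the matrix of row $v$, one can efficiently sample a Boolean row with $\Pr[v\in A_i]=x_{v,i}$ for every $i$, and $\Pr[v\in D_t]\ge1-e^{-z_{t,v}}$ for every $t$.*

*Proof.* In Appendix B. □

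## 5. Algorithms and Optimization

If no feasible grouping has $v\in D_t$, we first replace $f_t(S)$ by $f_t(S\setminus v)$. This is easy to test, because the constraints of Section 3.2 are down-closed. Afterwards $M=\max_{t,v}f_t(v)$ satisfies $M\le\mathrm{OPT}$, and we may assume $M>0$. Let $N=n|\mathcal T|$.

**Algorithm 1.** The input is an admissible curve and $\epsilon>0$.

1. Set $T=\lceil N^2/\epsilon^2\rceil$ and $\eta=1/(M\sqrt T)$. Choose any $z^1\in\mathcal Z$.
2. For $s=1,\dots,T$:
   - For each term $t$, sample the pair $(a,y)$ associated with $z^s_t$.
   - Set $b^s_{t,v}=(y_v-a_v)\,\widehat{\partial_vF_t}(y)+(1-y_v)\,\widehat{\partial_vF_t}(a)$. A hat denotes the unbiased estimate $f_t(v\mid R\setminus v)$ from one random set $R$.
   - Let $z^{s+1}$ be the Euclidean projection of $z^s+\eta b^s$ onto $\mathcal Z$.
3. Return $z^s$ and its matrices, for a uniformly random $s\le T$.

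**Lemma 7.** *If $\rho$ is $\alpha$-admissible, the output satisfies $\mathbb E\sum_tF_t(\rho(z_t))\ge\alpha(1-\epsilon)\,\mathrm{OPT}$.*

*Proof.* In Appendix C. □

All ratios below hold in expectation, and all running times are polynomial in $n$, $m$ and $1/\epsilon$.

**Theorem 1.** *Eq. (1) has a $(3/4-\epsilon)$-approximation over all groupings, and over all coverings.*

*Proof.* Run Algorithm 1 with $\rho_*$, and round the rows independently by Lemma 5. Each $D_t$ has a product distribution with marginals at least $\rho_*(z_t)$, so $\mathbb Ef_t(D_t)\ge F_t(\rho_*(z_t))$. Lemmas 4 and 7 give the ratio. Adding an uncovered element to one block removes it from no $D_t$, so the output can be made a covering without loss. □

**Theorem 2.** *For every $\epsilon>0$ there is an $m$ such that any randomized $(3/4+\epsilon)$-approximation for the problem of Theorem 1 makes $e^{\Omega(n)}$ queries. This holds even when only symmetric difference terms are present.*

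*Proof.* In Appendix C. □

**Theorem 3.** *Suppose that each block has a budget $\ell_i\ge\ell\ge2$, and that each element has either no multiplicity bound or a bound $k_v\le K$, where $K$ is a constant. Then Eq. (1) can be approximated with ratio*

$$1-\frac1e-\epsilon-O\Big(\sqrt{\tfrac{\log \ell}{\ell}}\Big).$$

*For no fixed $\ell$ and $\epsilon>0$ is the ratio $1-1/e+\epsilon$ attainable with polynomially many queries.*

*Proof.* In Appendix C. □

**Theorem 4.** *Suppose that each $A_i$ must be independent in a matroid $\mathcal M_i$, and that there are no multiplicity bounds. Then Eq. (1) can be approximated with ratio $(1-e^{-2})/2-\epsilon$.*

*Proof.* In Appendix C. □

## 6. Discussion

In the settings of Theorems 1 and 3, the lack of monotonicity and submodularity in Eq. (1) turns out to be harmless. The thresholds coincide with those of classical monotone problems.

Our results concern the average objective and say nothing about the robust terms of Cotter et al. The algorithms solve many semidefinite programs, and we have not tested them experimentally.

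For small budgets and general block matroids, a gap remains between $0.432$ and $1-1/e$. The ensemble experiment of Cotter et al., with eight features per block, falls in this range. Rounding to a matroid makes the rows dependent, and a symmetric difference can turn negative correlations into positive ones. Whether $1-1/e$ is still attainable there is open.

## A. Proofs of the Inequalities

**Proof of Lemma 1.** Write $V=\{v_1,\dots,v_n\}$ and $V_j=\{v_1,\dots,v_j\}$. Submodularity gives

$$h(V,V_{j-1})+h(V_j,V_j)\ge h(V,V_j)+h(V_j,V_{j-1}).$$

Here $h(V_j,V_j)=0$ and $h(V_j,V_{j-1})\ge f(v_j)/K$. Summing over $j$ gives $f(V)\ge h(V,\emptyset)\ge\sum_jf(v_j)/K$. □

**Proof of Lemma 2.** Let $p$ agree with $y$ on $D$ and with $a$ elsewhere, so that $a\le p\le y$. By monotonicity, Eq. (2) and $\nabla F(p)\le\nabla F(a)$,

$$f(D)\le F(p\vee\mathbf 1_D)\le F(p)+\sum_{v\in D}(1-y_v)\,\partial_vF(a).$$

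Eq. (2) also gives $F(p)\le F(y)-\sum_{v\notin D}(y_v-a_v)\,\partial_vF(y)$. □

**Proof of Lemma 3.** Draw $\tau\in[0,\theta]$ with density $e^\tau/(e^\theta-1)$, and take $a=y=1-e^{-\tau z}$. Then $\Lambda_{y,y}(z)=F(y)+\frac{d}{d\tau}F(y)$. Therefore

$$\mathbb E\Lambda_{y,y}(z)=\frac1{e^\theta-1}\int_0^\theta\frac d{d\tau}\big[e^\tau F(y)\big]\,d\tau=\frac{F(1-e^{-\theta z})}{1-e^{-\theta}}.\qquad\square$$

Lemma 4 rests on an inequality in one variable, which we prove afterwards.

**Lemma 8.** *For $0\le z<1$ and $\omega=\rho_*(z)/(2-\rho_*(z))$,*

$$z+(1-z)\,\omega^{1/(1-z)}\le\tfrac53\,\omega.$$

**Proof of Lemma 4.** Write $p=\rho_*(z)\in(0,1)^V$ and $h=p/2$. Draw $r$ and $u$ independently and uniformly from $(0,1)$, and set

$$a=rp,\qquad y_v(u)=\min\big\{1,\;h_v(1+u^{z_v-1})\big\}.$$

Then $a\le p=y(1)\le y(u)$ and $\mathbb Ea=h$. By independence, $\mathbb E\Lambda_{a,y}(z)=I_1+I_2$, where

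$$I_1=\int_0^1\Big[F(y)-\sum_v(1-z_v)(y_v-h_v)\,\partial_vF(y)\Big]du,$$

$$I_2=\sum_vz_v\,\mathbb E[1-y_v]\int_0^1\partial_vF(rp)\,dr.$$

*The first part.* Each $y_v$ is continuous, piecewise smooth, and constant near $u=0$. Where $y_v<1$ we have $u\,y_v'=-(1-z_v)(y_v-h_v)$. Where $y_v=1$ we have $u\,y_v'=0\ge-(1-z_v)(y_v-h_v)$. Since $\nabla F\ge0$, the integrand of $I_1$ is at most $\frac d{du}[uF(y(u))]$ almost everywhere. Hence $I_1\le F(p)$.

*The second part.* We claim that $z_v\,\mathbb E[1-y_v]\le p_v/3$ for each $v$, and drop the subscript. The case $z=0$ is trivial. For $z=1$ we have $y=p>3/4$, so the claim holds.

For $0<z<1$, put $\omega=h/(1-h)=p/(2-p)$ and $w=\omega^{1/(1-z)}$. Then $y(u)<1$ exactly when $u>w$, and $hw^z=(1-h)w$. So

$$z\,\mathbb E[1-y]=z(1-h)(1-w)-h(1-w^z)=(1-h)\big[z+(1-z)w-\omega\big].$$

By Lemma 8 this is at most $\frac23(1-h)\omega=p/3$, which proves the claim. It follows that

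$$I_2\le\frac13\int_0^1\langle p,\nabla F(rp)\rangle\,dr=\frac13F(p).$$

Thus $I_1+I_2\le\frac43F(p)$. □

**Proof of Lemma 8.** For a smooth curve $\omega(z)\in(0,1)$, put

$$s=1-z,\quad w=\omega^{1/s},\quad L=-\ln w,\quad\beta=\omega'/\omega,\quad H=z+sw-\tfrac53\omega.$$

We must show that $H\le0$. Differentiation gives $L'=(L-\beta)/s$, and

$$H'=1-w+w(\beta-L)-\tfrac53\omega',\qquad H''=\frac ws\big[(L-\beta)^2-s\beta^2\big]-\Big(\frac53-\frac w\omega\Big)\omega''.\tag{3}$$

At $z=1/2$ our curve has $\omega=1/3$, $w=1/9$ and $\omega'=8\gamma/9=(4-\ln3)/6$. Hence $H(1/2)=H'(1/2)=0$. This tangency is what determines $\gamma$.

*Range $0\le z\le1/9$.* Since $w\le\omega$, it suffices to show that $\omega\ge3z/(2+3z)$, or equivalently that $\rho_*\ge3z/(1+3z)$. On this range,

$$\rho_*(z)=\tfrac12-\tfrac{\gamma\pi}4+\gamma\arcsin\sqrt z\;\ge\;0.072+0.544\sqrt z\;\ge\;\tfrac34\sqrt z\;\ge\;\frac{3z}{1+3z}.$$

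The last step follows from $(1-\sqrt z)(1-3\sqrt z)\ge0$.

*Range $1/9\le z<1/2$.* Let $u=1-2z\in(0,7/9]$. The tangent to $\omega$ at $z=1/2$ is $\tilde\omega=\frac13-\frac49\gamma u$. The inequality $\omega\ge\tilde\omega$ rearranges to

$$\frac1u-\frac1{\arcsin u}\le\frac\gamma3.$$

The left side increases with $u$, because $1/\sin\theta-1/\theta$ increases on $(0,\pi/2]$. As $\arcsin(7/9)<0.9$, the left side is at most $\frac97-\frac{10}9<0.18<\gamma/3$. So $\omega\ge\tilde\omega$.

For fixed $z$, the quantity $H$ decreases in $\omega$, since $w/\omega\le1$. It is therefore enough to treat the line $\tilde\omega$. Along it, $\tilde\omega\in[0.14,1/3]$ and

$$\frac L\beta=\frac{\tilde\omega\ln(1/\tilde\omega)}{s\,\tilde\omega'}.$$

The numerator lies in $[0.27,0.37]$ and the denominator in $[0.24,0.43]$. Thus $L/\beta\in[0.62,1.55]$, and $(L/\beta-1)^2<1/2\le s$. Since $\tilde\omega''=0$, Eq. (3) shows that $H$ is concave along the line. The tangency at $1/2$ gives $H\le0$.

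*Range $1/2\le z<1$.* Here

$$\omega''=\frac{4\gamma^2}{(2-\rho_*)^3}\ge\frac{32\gamma^2}{27}>0.35,\qquad\beta=\frac{2\gamma}{\rho_*(2-\rho_*)}.$$

So $\beta$ decreases from $8\gamma/3$, which is less than $L(1/2)=\ln9$. From $L'=(L-\beta)/s$ it follows that $L$ increases and stays above $\beta$. In particular, $w$ decreases and $w/\omega\le1/3$.

For $z\le2/3$ we have $\beta>1.3$. Using $\xi^2e^{-\xi}\le4e^{-2}$ for $\xi\ge0$, we get $w(L-\beta)^2\le4e^{-2-\beta}<0.15$. Eq. (3) gives $H''\le3(0.15)-\frac43(0.35)<0$, and so $H\le0$.

For $z\ge2/3$, note that $\omega(2/3)=0.41911\ldots$, so $sw\le0.42^3/3<0.025$. The function $J=\frac53\omega-z$ satisfies $J(2/3)>0.0318$, $J'(2/3)>-0.088$ and $J''>0.58$. Therefore

$$J\ge0.0318-\frac{0.088^2}{2(0.58)}>0.025,$$

and $H=sw-J<0$. □

## B. Proofs of the Rounding Lemmas

Throughout this appendix we fix a row and omit $v$ from the notation.

**Proof of Lemma 5.** Write $Y$ as the Gram matrix of unit vectors $\mathbf u_0,\dots,\mathbf u_m$. Hyperplane rounding sets the bit $\xi_i=\mathbf 1[v\in A_i]$ to one when a random hyperplane separates $\mathbf u_i$ from $\mathbf u_0$. Represent the constant bits $0$ and $1$ by $\mathbf u_0$ and $-\mathbf u_0$. Two bits that differ with local probability $\delta$ then differ after rounding with probability

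$$\phi(\delta)=\frac{\arccos(1-2\delta)}\pi.$$

This function is concave on $[0,1/2]$ and convex on $[1/2,1]$. Let $\bar\phi$ equal $\phi$ on $[0,1/2]$ and follow the tangent at $1/2$ afterwards. Then $\bar\phi$ is concave, $\bar\phi\le\phi$, and $\bar\phi(0)=0$.

Every event $v\in D_t$ says that three bits are not all equal:

| Set $D_t$ | Bits |
|---|---|
| $A_i$ | $(0,\xi_i,\xi_i)$ |
| $A_i\cup A_j$ | $(0,\xi_i,\xi_j)$ |
| $A_i\triangle A_j$ | $(\xi_i,\xi_j,\xi_j)$ |
| $V\setminus(A_i\cap A_j)$ | $(1,\xi_i,\xi_j)$ |

Among three bits that are not all equal, exactly two pairs differ. So the local probability of the event is $z=\frac12(\delta_1+\delta_2+\delta_3)$, where each pairwise disagreement probability $\delta_k$ is at most $z$. Its probability after rounding is

$$\tfrac12\sum_k\phi(\delta_k)\ge\tfrac12\sum_k\frac{\delta_k}z\,\bar\phi(z)=\bar\phi(z),$$

the case $z=0$ being trivial.

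Independent fair bits satisfy each event with probability at least $1/2$. Use hyperplane rounding with probability $\lambda=\gamma\pi/2<1$, and fair bits otherwise. The event then has probability at least $\lambda\bar\phi(z)+(1-\lambda)/2=\rho_*(z)$. □

**Proof of Lemma 6.** The local covariances of the bits are $C_{ij}=(Y_{ij}-Y_{0i}Y_{0j})/4$. This matrix is positive semidefinite, being a multiple of a Schur complement of $Y$.

*The scheme.* Complement every bit with $x_i>1/2$, so that the means become $\mu_i=\min\{x_i,1-x_i\}$. Choose unit vectors $\mathbf w_i$ whose inner products are the correlation coefficients of the resulting bits. If $\mu_i=0$, any unit vector will do.

Let $n_i=2$ if $\mu_i\le1/4$, and $n_i=1$ otherwise. Draw independent standard Gaussian vectors $\mathbf g_1,\mathbf g_2$. If $\langle\mathbf g_k,\mathbf w_i\rangle>0$ for all $k\le n_i$, set bit $i$ to one with probability $2^{n_i}\mu_i$, using a fresh coin. In all other cases set it to zero. Finally, undo the complementations. The marginals are then exactly $x_i$, which also settles the single-block terms.

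*The law of a pair.* Fix $i<j$. Put $r=\langle\mathbf w_i,\mathbf w_j\rangle$, $\tau=\frac2\pi\arcsin r$ and $k=\min\{n_i,n_j\}$. Before the last step, both bits are one with probability $\mu_i\mu_j(1+\tau)^k$.

If $C_{ij}=0$, the rounded pair has the local law and we are done. Otherwise its covariance is $\kappa C_{ij}$, where

$$\kappa=Q\,\frac{(1+\tau)^k-1}r,\qquad Q=\sqrt{\frac{\mu_i\mu_j}{(1-\mu_i)(1-\mu_j)}}.$$

We have $2/\pi\le\tau/r\le1$ and $Q\le1$. When $k=2$, there is an extra factor $2+\tau\in[1,3]$, and $Q\le1/3$. Hence in both cases

$$\tfrac2\pi Q\le\kappa\le1.$$

A law on two bits is determined by its means and covariance. So an event with local probability $z$ has rounded probability

$$p=\kappa z+(1-\kappa)z_0,$$

where $z_0$ is its probability for independent bits with the same means.

For a union, $1-z_0=(1-x_i)(1-x_j)\le e^{-x_i-x_j}\le e^{-z}$, so $p\ge1-e^{-z}$. The intersection term is the same case with both bits complemented. For a symmetric difference, $z=z_0-2C_{ij}$, so $p\ge z$ if $C_{ij}>0$. It remains to treat a symmetric difference with $\Delta=-C_{ij}>0$, for which

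$$p=z_0+2\kappa\Delta=z-2(1-\kappa)\Delta.$$

*Both or neither of the bits were complemented.* Then $\Delta\le\mu_i\mu_j$. If $k=1$, one of the means exceeds $1/4$, so $\kappa\ge\frac4{\pi\sqrt3}\sqrt{\mu_i\mu_j}$. If $k=2$, then $|\tau|\le|r|\le Q\le1/3$, so $\kappa\ge\frac{10}{3\pi}\sqrt{\mu_i\mu_j}$. In either case $\kappa\ge\frac23\sqrt\Delta$.

In terms of the four local probabilities, $\Delta=P_{10}P_{01}-P_{00}P_{11}\le z^2/4$. Since $\Delta-\frac23\Delta^{3/2}$ increases on $[0,1]$,

$$p\ge z-2\Big(\Delta-\tfrac23\Delta^{3/2}\Big)\ge z-\frac{z^2}2+\frac{z^3}6\ge1-e^{-z}.$$

*Exactly one bit was complemented.* Now $z_0=\mu_i\mu_j+(1-\mu_i)(1-\mu_j)\ge1/2$. By Cauchy–Schwarz, $\Delta\le Q(1-\mu_i)(1-\mu_j)\le Qz_0$. Hence $\kappa\ge2\Delta/(\pi z_0)$, and

$$p\ge z_0+\frac{(z-z_0)^2}{\pi z_0}.$$

The right side increases with $z_0\in[1/2,z]$, since its derivative is at least $1-3/\pi$. Writing $u=z-1/2$, we get $p\ge\frac12+\frac2\pi u^2$. On the other hand, the tangent to $1-e^{-z}$ at $z=\ln(7/3)$ gives

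$$1-e^{-z}\le0.423+\tfrac37u\le0.423+\tfrac{9\pi}{392}+\tfrac2\pi u^2<\tfrac12+\tfrac2\pi u^2.\qquad\square$$

## C. Proofs for Section 5

**Proof of Lemma 7.** Let $z^*\in\mathcal Z$ encode an optimal grouping. We use the regret argument of Zinkevich (2003). Projection does not increase the distance to $z^*$, so

$$2\eta\,\langle b^s,z^*-z^s\rangle\le\|z^s-z^*\|^2-\|z^{s+1}-z^*\|^2+\eta^2\|b^s\|^2.$$

The coordinates of $b^s$ lie in $[0,M]$, and $\|z^1-z^*\|^2\le N$. Summing over $s$ gives

$$\frac1T\sum_s\langle b^s,z^*-z^s\rangle\le\frac{NM}{\sqrt T}\le\epsilon\,\mathrm{OPT}.$$

The vector $b^s_t$ is an unbiased estimate of the gradient of the affine function $\Lambda_{a,y}$ for $f_t$. By Lemma 2 and admissibility,

$$\mathbb E\big[\langle b^s,z^*-z^s\rangle\mid z^s\big]\ge\mathrm{OPT}-\frac1\alpha\sum_tF_t(\rho(z^s_t)).$$

Take expectations and average over $s$. □

**Proof of Theorem 2.** We use the hiding technique of Mirrokni et al. (2008), with a Hadamard code as the planted solution.

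*The instance.* Let $m=2^k$ divide $n$, and let $0<\eta<1$. Split $V$ uniformly at random into $m$ equal parts. Index both the parts and the blocks by $\mathbb F_2^k$, and let $A_i^*$ be the union of the parts $q$ with $\langle i,q\rangle=1$. For $i\ne j$, the set $D^*_{ij}=A^*_i\triangle A^*_j$ is a uniformly random subset of size $n/2$.

Let $\chi(d)=d^2/4$ for $|d|\le\eta$, and $\chi(d)=\eta|d|/2-\eta^2/4$ otherwise. Define

$$h(y_1,y_2)=(1+\tfrac\eta2)(y_1+y_2)-y_1y_2-\chi(y_1-y_2),$$

$$f^\triangle_{ij}(S)=h\Big(\frac{2|S\cap D^*_{ij}|}n,\;\frac{2|S\setminus D^*_{ij}|}n\Big).$$

The function $\chi'$ is non-decreasing, $\frac12$-Lipschitz, and at most $\eta/2$ in absolute value. So on $[0,1]^2$ both partial derivatives of $h$ are non-negative, and non-increasing in both variables. Hence $f^\triangle_{ij}$ is a score. Since $h(1,0)\ge1$, we have $\mathrm{OPT}\ge\binom m2$.

*What an algorithm sees.* If $|y_1-y_2|\le\eta$, then $f^\triangle_{ij}(S)=h_0(|S|/n)$, where

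$$h_0(s)=(2+\eta)s-s^2\le s+\tfrac14+\eta.$$

For a fixed $S$, Hoeffding's inequality for sampling without replacement shows that $|y_1-y_2|>\eta$ with probability at most $2e^{-\eta^2n/8}$.

Fix the coins of an algorithm that makes at most $Q$ queries, and run it with all answers given by $h_0$. Its queries and its output then do not depend on the random partition. Apply the last bound to the queries and to the symmetric differences of the output. Except with probability $2(Q+m^2)e^{-\eta^2n/8}$, the real run is identical to this one and has value $\sum_{i<j}h_0(|A_i\triangle A_j|/n)$.

An element lies in at most $m^2/4$ of the symmetric differences. So the mean of $|A_i\triangle A_j|/n$ over pairs is at most $\frac12+\frac1{2(m-1)}$. The expected approximation ratio is therefore at most

$$\frac34+\frac1{2(m-1)}+\eta+2(Q+m^2)e^{-\eta^2n/8}.$$

Take $\eta=\epsilon/4$ and $m\ge1+2/\epsilon$. A ratio of $3/4+\epsilon$ then forces $Q=e^{\Omega(n)}$. □

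**Proof of Theorem 3.** Run Algorithm 1 with the curve $1-e^{-z}$. The relaxation has polynomial size, because a row with a multiplicity bound has $O(m^K)$ permitted patterns.

Sample the rows independently. For a row with a multiplicity bound, use its convex combination, which preserves $x$ and $z$ exactly. For every other row, use Lemma 6. Then erase each row independently with probability $\delta=\sqrt{(\ln\ell)/\ell}$. Call the result the tentative grouping.

Its sets $D_t$ have product distributions with marginals at least $(1-\delta)(1-e^{-z_t})$. Since $F_t$ is concave along rays from the origin,

$$\mathbb Ef_t(D_t)\ge(1-\delta)F_t(1-e^{-z_t}).$$

We enforce the budgets by a contention resolution argument (cf. Chekuri et al., 2014). Fix an order on $V$, and keep only the last $\ell_i$ elements of each tentative block $A_i$. This respects all constraints. Let $D'_t$ be the resulting sets.

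Fix $t$. Let $G_v$ be the event that each block $i$ read by $t$ has fewer than $\ell_i$ tentative elements after $v$. Each such count is a sum of independent bits with mean at most $(1-\delta)\ell_i$. By the Chernoff bound,

$$\Pr[G_v]\ge1-2e^{-\delta^2\ell/2}=1-2/\sqrt\ell.$$

If $v\in D_t$ and $G_v$ holds, then $v\in D'_t$. Monotonicity and submodularity give

$$f_t(D'_t)\ge\sum_v\mathbf 1[G_v]\,\mathbf 1[v\in D_t]\,f_t\big(v\mid D_t\cap\{u:u<v\}\big).$$

The event $G_v$ depends only on later rows, so it is independent of the other two factors. Hence $\mathbb Ef_t(D'_t)\ge(1-2/\sqrt\ell)\,\mathbb Ef_t(D_t)$. Lemmas 3 and 7 now give the stated ratio.

For the upper bound, take $m=1$. Maximizing a score under a cardinality constraint within $1-1/e+\epsilon$ requires superpolynomially many queries, even with randomization (Nemhauser & Wolsey, 1978; Vondrák, 2013). Budgets below a fixed $\ell$ can be handled by enumeration, so the bound persists for budgets of at least $\ell$. □

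**Proof of Theorem 4.** We use three facts.

1. If a matroid has rank function $\mathrm{rk}$, the unions of two independent sets form a matroid with rank function $\min_{U\subseteq S}\big(|S\setminus U|+2\,\mathrm{rk}(U)\big)$. Such a union can be split efficiently into two disjoint independent sets (Schrijver, 2003, Chapter 42).
2. Given $y$ in a matroid polytope, swap rounding efficiently samples an independent set $B$ with $\mathbb Eg(B)\ge G(y)$ for every monotone submodular $g$, where $G$ is its multilinear extension (Chekuri et al., 2010).
3. If a random set $R$ contains each element of $S$ with probability at least $1/2$, then $\mathbb Ef(R)\ge f(S)/2$ for every score $f$. This follows by taking expectations in $f(R)\ge\sum_{v\in R\cap S}f(v\mid S\cap\{u:u<v\})$.

Run Algorithm 1 with the curve $1-e^{-2z}$, and put $y^i=\min\{1,2x_{\cdot,i}\}$. By the rank formula, $y^i$ lies in the polytope of the union of two copies of $\mathcal M_i$. Independently for each $i$, round $y^i$ to a set $B_i$ by Fact 2. Split $B_i$ into two disjoint independent sets of $\mathcal M_i$, and choose one of them as $A_i$ by a fair coin.

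Consider a union or symmetric difference term on blocks $i$ and $j$. Given $B_i$ and $B_j$, every element of $B_i\cup B_j$ lies in $D_t$ with probability at least $1/2$. Apply Fact 3, and then Fact 2 to each of the two blocks in turn:

$$\mathbb Ef_t(D_t)\ge\tfrac12\,\mathbb Ef_t(B_i\cup B_j)\ge\tfrac12F_t\big(1-(1-y^i)(1-y^j)\big)\ge\tfrac12F_t(1-e^{-2z_t}).$$

The last step uses $1-y^i_v\le e^{-2x_{v,i}}$ and $z_{t,v}\le x_{v,i}+x_{v,j}$. A single-block term is handled in the same way.

For an intersection term, every element of $V$ lies in $D_t$ with probability at least $1/2$. So $\mathbb Ef_t(D_t)\ge f_t(V)/2$, which is at least the same bound. Sum over $t$, and apply Lemma 3 with $\theta=2$ together with Lemma 7. □
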